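\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\fF}{\mathfrak F}
\newcommand{\bs}{\mathbf s}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\avg}{avg}

\title{Optimisation on Noisy Point Clouds: Sharp Polynomial Rates for Manifolds of Piecewise Constant Images}
\author{Claude}
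\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimisation over an unknown manifold of images when every sample is corrupted by Gaussian white noise of a known, non-vanishing level. For smooth manifolds the recovery error is known to decay only logarithmically in the number $n$ of samples. We show that edges remove this obstruction. Suppose that the images are piecewise constant on $[0,1]^m$, $m\ge2$, with jumps bounded away from zero. Suppose also that their edges form a regular, non-degenerate $d$-parameter family with $\beta\ge2$ bounded derivatives, sampled with a density bounded above and below. Then, away from the boundary of the parameter domain, the edges of the whole family can be located with an error of order $(\log n/n)^{\beta/(2\beta+3d+m-3)}$ plus the pixel size. This rate is minimax optimal when the pixel size is below it. As an application we recover single-object images in inverse problems that are stable on the manifold, using a learned operator that need only be accurate on the recovered point cloud.
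\end{abstract}

\noindent\textbf{Keywords:} optimisation on manifolds, manifold estimation, deconvolution, inverse problems

\noindent\textbf{MSC:} 62G05, 62G20, 65K10, 65J22

\section{Introduction}

An inverse problem can be regularised by restricting the solution to a set $\cM$ of plausible images. Usually $\cM$ is known only through examples. Hauptmann, Korolev and Thorpe~\cite{HKT} minimise an energy over such a set by gradient descent on the point cloud of examples. They prove local convergence when $\cM$ is a smooth submanifold and the examples lie exactly on it.

Both hypotheses are restrictive. Training images are typically measured or reconstructed, so they are noisy. Sets of images with edges are not smooth either. The photoacoustic experiment in~\cite{HKT} uses indicator functions of discs, and moving a disc by $h$ changes the image by about $\sqrt h$ in $\mathrm L^2$. One might expect the two difficulties to compound. We show that the second resolves the first: because of their edges, such manifolds can be learned from noisy samples at a polynomial rate, and we determine that rate.

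\paragraph{Manifold recovery from noisy samples.}
Without noise, a $d$-dimensional $\mathrm C^\beta$ manifold can be estimated at the rate $(\log n/n)^{\beta/d}$~\cite{AL}. Gaussian noise of a fixed level changes this completely. For manifolds of positive reach, Genovese et al.~\cite{GPVW} proved that no estimator has a (truncated) Hausdorff error better than $c/\log n$. Logarithmic rates also govern support estimation under unknown noise~\cite{CGL} and regression with Gaussian errors in the variables~\cite{FT}. Recent methods treat small noise~\cite{LY}, or denoise the samples with sample sizes that grow rapidly with the resolution~\cite{FGLMN}.

\paragraph{Optimisation on learned manifolds.}
Besides~\cite{HKT}, guarantees are available for methods based on moving least squares~\cite{SAS} and on a learned score~\cite{KSSHD}. These results concern smooth manifolds and assume clean samples or an accurate score. A main motivation is learned operator correction~\cite{Lunz}, where a surrogate for an expensive forward operator is reliable only near its training images.

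\paragraph{Images with edges.}
The non-differentiability of image manifolds was studied in~\cite{DG,WDCB}. For a single signal or image in small noise, it is classical that jumps can be located unusually well~\cite{IH,KT}. The work closest to ours concerns random translates of one unknown template, where polynomial rates hold under polynomial decay of the relevant Fourier transform~\cite{BG,ALSS}. There the deformation is a known group action. Here the way in which the edges deform is an unknown function of $d+m-1$ variables.

\paragraph{Main contributions.}
We consider piecewise constant images on $[0,1]^m$, $m\ge2$, whose edges form a regular, non-degenerate $d$-parameter family of integer smoothness $\beta\ge2$. The jumps are bounded below, and the sampling density is bounded above and below. The precise conditions are (A1)--(A3) below. The noise level and the constants of the class are known. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax error for locating the edges, in the interior of the family, is
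\[
\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+3d+m-3}},
\]
provided that the pixels are at least this fine and the class is not too small. The constants do not depend on the number of pixels. Thus pixel-level accuracy needs only polynomially many samples. We know of no earlier polynomial rate under fixed Gaussian noise for a nonparametric class of manifolds without a known group structure. Theorem~\ref{thm:opt} draws the consequences for global optimisation and for learned operator correction over single-object images.

The mechanism is as follows. The difference of two thin averages tests whether an edge passes between them. A product of $d$ such tests isolates an arbitrarily small piece of the manifold. This product is a polynomial of \emph{fixed} degree in the image, so its mean can be estimated without bias. Isolating an object by a few coordinates is also the principle of population recovery~\cite{WY}. The sharp exponent needs two more ingredients. We average the tests along the edge, which calls for a multiscale scheme. We also measure residuals through conservation of mass, in the spirit of quantile matching~\cite{RW}.

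\paragraph{Organisation of the paper.}
Section~\ref{sec:main} states the main theorems and constructs the estimator. Section~\ref{sec:lower} proves the lower bound with a synthetic family of balls. Section~\ref{sec:corr} treats optimisation and operator correction, and Section~\ref{sec:concl} concludes.

\section{Recovering Image Manifolds from Noisy Point Clouds}\label{sec:main}

Fix integers $d\ge1$, $m\ge2$, $\beta\ge2$ and constants $L\ge1$, $\rho\in(0,1)$. Let $Q=[0,1]^m$, $\Theta=[-1,1]^d$ and $\Theta_0=(1-\rho)\Theta$. On $\R^d$ we write $|\cdot|$ for the maximum norm. A function $\varphi$ on $\Theta\times Q$ defines shapes $\Omega_\theta=\{\varphi(\theta,\cdot)>0\}$ with edges $\Gamma_\theta=\{\varphi(\theta,\cdot)=0\}$. We put $\cS(\varphi)=\{\Omega_\theta:\theta\in\Theta\}$ and make three assumptions.
\begin{itemize}
\item[(A1)] \emph{Regular edges.} $\|\varphi\|_{\mathrm W^{\beta,\infty}}\le L$ and $|\varphi|+|\nabla_p\varphi|\ge1/L$. Moreover $\varphi\le-1/L$ on $\Theta\times\partial Q$, and each $\Gamma_\theta$ is non-empty.
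\item[(A2)] \emph{Every parameter moves an edge.} $\sup_{p\in\Gamma_\theta}\dist(p,\Gamma_{\theta'})\ge|\theta-\theta'|/L$ for all $\theta,\theta'\in\Theta$.
\item[(A3)] \emph{Sampling.} $(\theta,x)$ is a random pair, and $\theta$ has a density with values in $[1/L,L]$. The image $x\colon Q\to[-1,1]$ is constant on each component of $Q\setminus\Gamma_\theta$, and it jumps by at least $1/L$ in modulus across $\Gamma_\theta$.
\end{itemize}
Let $\fF$ be the set of all $\varphi$ satisfying (A1)--(A2). A \emph{model} is a pair consisting of $\varphi\in\fF$ and a law as in (A3). The density need not be continuous. The grey levels are nuisance parameters that may depend on $\theta$ in any way.

\begin{example}
The discs of~\cite{HKT} have centre $z\in[0.25,0.75]^2$, radius $R\in[0.1,0.2]$ and grey level in $[0.5,1]$. Take $\varphi=R^2-\|p-z\|^2$, with $d=3$, $m=2$ and any $\beta$. With $\Delta=\|z-z'\|$, the supremum in (A2) equals $\min(R,\Delta)+|\max(R,\Delta)-R'|$. Hence (A1)--(A3) hold for large $L$. Our estimator is not told that the shapes are discs.
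\end{example}

Let $X_\eta\subset\mathrm L^2(Q)$ be the space of images that are constant on pixels of side $\eta$, and let $\Pi_\eta$ be the orthogonal projection onto it. For independent copies $x_i$ of $x$ we observe
\begin{equation}\label{eq:obs}
Y_i=\Pi_\eta x_i+\sigma Z_i,\qquad i=1,\dots,n .
\end{equation}
The $Z_i$ are independent standard Gaussian vectors in $X_\eta$, independent of the $x_i$. Thus $\|x_i\|\le1$, whereas $\E\|\sigma Z_i\|^2=\sigma^2\eta^{-m}$.

The \emph{edge error} of a set $\hat\Omega$ is the largest distance of a misclassified point from the true edge,
\[
\err(\hat\Omega,\Omega)=\sup\{\dist(p,\partial\Omega):p\in\hat\Omega\,\triangle\,\Omega\},
\]
with $\sup\emptyset=0$. Under (A1) we have $\|\one_{\hat\Omega}-\one_{\Omega_\theta}\|^2\le C\err(\hat\Omega,\Omega_\theta)$. For a collection $\hat\cS$ of sets we define
\[
\mathcal L(\hat\cS,\varphi)=\max\Big\{\sup_{\hat\Omega\in\hat\cS}\ \inf_{\theta\in\Theta}\err(\hat\Omega,\Omega_\theta),\ \sup_{\theta\in\Theta_0}\ \inf_{\hat\Omega\in\hat\cS}\err(\hat\Omega,\Omega_\theta)\Big\}.
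\]
A small loss means that every estimated shape is nearly genuine and that every interior shape has been found. Throughout,
\[
\nu=2\beta+3d+m-3 .
\]

\begin{theorem}\label{thm:upper}
There are $C$ and $k$, depending only on $d,m,\beta,L,\rho$, such that the following holds for all $n\ge2$, $\sigma>0$ and $\eta$. There is a randomised estimator, using these quantities and the samples~\eqref{eq:obs}, that returns a collection $\hat\cS$ of at most $Cn^d$ sets. For every model satisfying (A1)--(A3), with probability at least $1-1/n$,
\[
\mathcal L(\hat\cS,\varphi)\le C(r_n+\eta),\qquad r_n=\Big(\frac{(1+\sigma^2)^k\log n}{n}\Big)^{\beta/\nu}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $L\ge L_0(d,m,\beta)$ and fix $\sigma>0$. There are $c>0$ and $n_0$, independent of $\eta$, with the following property. For $n\ge n_0$ and every estimator $\hat\cS$, some model satisfying (A1)--(A3) gives
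\[
\mathcal L(\hat\cS,\varphi)\ge c\Big(\frac{\log n}{n}\Big)^{\beta/\nu}
\]
with probability at least $1/2$.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:upper}. We first assume that a rough approximation of the manifold is known (Sections~\ref{sec:chart}--\ref{sec:refine}) and then remove this assumption (Section~\ref{sec:unknown}). Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d,m,\beta,L,\rho$. By a \emph{polynomial} of degree $k$ we mean $q(x)=\langle\mathbf K,x^{\otimes k}\rangle$ with a symmetric $\mathbf K\in\mathrm L^2(Q^k)$, and we set $\|q\|=\|\mathbf K\|$. Note that $\|qq'\|\le\|q\|\|q'\|$.

\subsection{Coordinates on an approximately known manifold}\label{sec:chart}

By (A1), each edge is a closed hypersurface at distance at least $c$ from $\partial Q$. The signed distance $b_\Omega$, taken negative inside $\Omega$, is bounded in $\mathrm W^{2,\infty}$ on $\{|b_\Omega|\le c\}$. We compare shapes by $\dist(\Omega,\Omega')=\|b_\Omega-b_{\Omega'}\|_\infty$, and families of shapes by the associated Hausdorff distance $d_H$. Again by (A1), $\dist(\Omega,\Omega')$ is at most $C$ times the uniform distance of the defining functions. Together with (A2) this gives
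\begin{equation}\label{eq:bilip}
|\theta-\theta'|/L\le\dist(\Omega_\theta,\Omega_{\theta'})\le C|\theta-\theta'| .
\end{equation}

A \emph{window} is a box $W=S_W\times J$ with coordinates $(s,t)$. Here $S_W$ is an $(m-1)$-dimensional cube, $J=(0,r_1)$, and $t$ runs along a Cartesian axis in one of its two directions. We write $S$ for the disjoint union of the bases $S_W$. Given subcubes $I_1,\dots,I_d$ of $S$, we put $I=I_1\times\dots\times I_d$ and
\[
\ell f=\Big(\avg_{I_j}f\Big)_{j=1}^d,\qquad f(\bs)=(f(s_j))_{j=1}^d\quad\text{for }\bs=(s_1,\dots,s_d)\in I .
\]
The next lemma uses $d$ averaged edge positions as coordinates on the manifold.

\begin{lemma}\label{lem:chart}
There is $\gamma_0>0$ such that every $\varphi^\circ\in\fF$ and $\theta^\circ\in\Theta_0$ admit a \emph{chart}. It consists of congruent windows, cubes $I_1,\dots,I_d$, a polynomial $\Lambda\ge0$ and concentric cubes $V_0\subset4V_0\subset V\subset\R^d$. The number of windows and the degree and norm of $\Lambda$ are at most $C$, and all side lengths are at least $c$.

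Let $\Omega^\circ$ be the shape of $\varphi^\circ$ at $\theta^\circ$. For every $\varphi\in\fF$ with $\gamma:=d_H(\cS(\varphi),\cS(\varphi^\circ))\le\gamma_0$ there are a $C$-bi-Lipschitz map $\vartheta\colon V\to\Theta$ and a function $F\colon V\times S\to[r_1/3,2r_1/3]$ with the following properties.
\begin{itemize}
\item[(a)] $\Omega_{\vartheta(v)}=\{t<F(v,s)\}$ in each window, and $\Omega_{\vartheta(v)}$ agrees with $\Omega^\circ$ outside the windows. The graph representation, with bounded slope, extends to the doubled windows.
\item[(b)] $\|F\|_{\mathrm W^{\beta,\infty}}\le C$, $\ell F(v,\cdot)=v$, and $\|\partial_vF(v,\bs)-\Id\|\le1/4$ for $\bs\in I$.
\item[(c)] Let $\eta\le c$ and let $(\theta,x)$ be as in (A3). Then $\Lambda(\Pi_\eta x)=0$ if $\theta\notin\vartheta(V)$, and $\Lambda(\Pi_\eta x)\ge c$ if $\theta\in\vartheta(2V_0)$.
\item[(d)] If $\dist(\Omega_\theta,\Omega^\circ)\le2\gamma_0$, then $\theta\in\vartheta(V_0)$. Moreover $|F-F^\circ|\le C\gamma$ on $2V_0\times S$, where $F^\circ$ is the function belonging to $\varphi^\circ$.
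\end{itemize}
\end{lemma}

\begin{proof}
\emph{Windows.} At each point $p$ of a fine net of $\partial\Omega^\circ$, choose an axis direction with $\partial_tb_{\Omega^\circ}(p)\ge m^{-1/2}$. Centre at $p$ a window of small height $r_1$ and much smaller base. If the net is fine enough, the windows cover a $c$-neighbourhood of $\partial\Omega^\circ$.

Let $\Omega$ be a shape of any member of $\fF$ with $\dist(\Omega,\Omega^\circ)\le\epsilon$. Interpolation between $\mathrm L^\infty$ and $\mathrm W^{2,\infty}$ gives $|\nabla b_\Omega-\nabla b_{\Omega^\circ}|\le C\sqrt\epsilon$ on the doubled windows. For a small constant $\epsilon$ we therefore have $\partial_tb_\Omega\ge c$ there. So $\Omega$ is the subgraph of a function $f$ with values in the middle third of $J$, and it agrees with $\Omega^\circ$ outside the windows. Two such shapes satisfy $\|f-f'\|_\infty\le C\dist(\Omega,\Omega')$.

Choose $\theta_0$ with $\dist(\Omega_{\theta_0},\Omega^\circ)\le\gamma$. For $\theta\in\Theta$ within distance $c$ of $\theta_0$, the implicit function theorem gives edge functions $f_\theta(s)$ that are bounded in $\mathrm W^{\beta,\infty}$ jointly in $(\theta,s)$. By (A2), $\|f_\theta-f_{\theta'}\|_\infty\ge|\theta-\theta'|/L$. The same holds for the edge functions $f^\circ_\theta$ of $\varphi^\circ$ near $\theta^\circ$.

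\emph{Coordinates.} Let $a(s)=\partial_\theta f^\circ_{\theta^\circ}(s)\in\R^d$. Then $\sup_s|a(s)\cdot\xi|\ge|\xi|/L$ for all $\xi\in\R^d$. Choose $s_1^*,\dots,s_d^*$ in the closure of $S$ to maximise $|\det(a(s_j^*))_j|$. Cramer's rule gives $|a(s)\cdot\xi|\le\sum_j|a(s_j^*)\cdot\xi|$, so the matrix $(a(s_j^*))_j$ has a bounded inverse. Let $I_j$ be a small cube whose closure contains $s_j^*$. Then $\theta\mapsto\ell f^\circ_\theta$ has a boundedly invertible derivative at $\theta^\circ$. This bound, and those below, are uniform over all sufficiently small $I_j$. Put $v^\circ=\ell f^\circ_{\theta^\circ}$.

Let $\Phi(\theta)=\ell f_\theta$, let $\varrho$ be small, and assume $\gamma\le\varrho^2$. Since $\theta^\circ\in\Theta_0$, for each Euclidean unit vector $e$ there is a shape of $\varphi^\circ$ with coordinate $v^\circ+\varrho e$ within distance $C\varrho$ of $\Omega^\circ$. It is $\gamma$-close to some $\Omega_\theta$, and $|\theta-\theta_0|\le C\varrho$ by~\eqref{eq:bilip}. Hence
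\[
\Phi'(\theta_0)(\theta-\theta_0)=\varrho e+O(\varrho^2).
\]
Fix $\varrho$ small. The image under $\Phi'(\theta_0)$ of the convex set $(\Theta-\theta_0)\cap\{|\cdot|\le C\varrho\}$ then has support function at least $\varrho/2$. It therefore contains the Euclidean ball of radius $\varrho/2$. Consequently $\Phi'(\theta_0)$ has a bounded inverse, and $\Theta$ contains a ball of radius $c$ about $\theta_0$.

For small $\gamma_0$, the inverse function theorem now gives $\vartheta=\Phi^{-1}$ on a cube $V$ of fixed size centred at $v^\circ$, and $\vartheta(V)$ contains a ball of radius $c$ about $\theta_0$. Set $F(v,\cdot)=f_{\vartheta(v)}$. This proves (a) and the first two claims of (b). Since $\ell\,\partial_vF=\Id$ and $\partial_vF$ is Lipschitz in $s$, the last claim of (b) holds once the $I_j$ are small.

\emph{Localisation.} Let $r'$ be small, and let $p$ range over an $r'$-net of $\partial\Omega^\circ$. Let $B_p^\pm$ be the balls of radius $r'/4$ centred at $p\pm\frac{r'}2\nabla b_{\Omega^\circ}(p)$, and define
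\[
\Lambda(x)=\prod_p\Big(\avg_{B_p^+}x-\avg_{B_p^-}x\Big)^2 .
\]
Assume $\eta\sqrt m\le r'/16$ and $\gamma_0\le r'$. If $\Gamma_\theta$ misses $B(p,2r')$, the factor at $p$ vanishes on $\Pi_\eta x$. So $\Lambda(\Pi_\eta x)\ne0$ forces every point of $\Gamma_{\theta_0}$ to lie within $4r'$ of $\Gamma_\theta$. By (A2) we get $|\theta-\theta_0|\le4Lr'$, and hence $\theta\in\vartheta(V)$ for small $r'$. If $\dist(\Omega_\theta,\Omega^\circ)\le r'/8$, every factor is the square of a jump and is at least $L^{-2}$. Taking $V_0$ and $\gamma_0$ small proves (c).

The first claim of (d) follows from~\eqref{eq:bilip} after decreasing $\gamma_0$. For the second, let $v\in2V_0$. The shape of $\varphi^\circ$ with coordinate $v$ is $\gamma$-close to some $\Omega_{\vartheta(v')}$. So $\|F^\circ(v,\cdot)-F(v',\cdot)\|_\infty\le C\gamma$, and applying $\ell$ gives $|v-v'|\le C\gamma$.
\end{proof}

\subsection{Functions of edge positions from noisy images}

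Polynomials can be estimated with a variance that does not depend on the number of pixels. We use the complex extension of Stefanski~\cite{Stef}.

\begin{lemma}\label{lem:mom}
Let $q$ be a polynomial of degree $k$, let $0<p<1/2$, and let $N\ge C\log(1/p)$. From $N$ samples~\eqref{eq:obs} one can estimate $\E q(\Pi_\eta x)$ with error at most
\[
C_k\|q\|\sqrt{(1+\sigma^2)^k\log(1/p)/N}
\]
with probability at least $1-p$.
\end{lemma}

\begin{proof}
Projecting $\mathbf K$ onto $X_\eta^{\otimes k}$ leaves $q$ unchanged on $X_\eta$ and does not increase its norm. Draw an independent copy $Z'$ of $Z$ and put $\zeta=Z+\mathrm iZ'$. For symmetric tensors $\mathbf B_j$ of order $j$, the variables $\langle\mathbf B_j,\zeta^{\otimes j}\rangle$ with different $j\ge0$ are orthogonal, and their second absolute moments are $2^jj!\|\mathbf B_j\|^2$. Expand $q(Y+\mathrm i\sigma Z')=q(\Pi_\eta x+\sigma\zeta)$ in powers of $\zeta$. Given $x$, its mean is $q(\Pi_\eta x)$, and its second absolute moment is at most
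\[
\sum_{j=0}^k\binom kj^2j!\,(2\sigma^2)^j\|q\|^2\le C_k(1+\sigma^2)^k\|q\|^2 .
\]
For $N\ge C\log(1/p)$ independent copies of a variable with standard deviation $\varsigma$, the median of means has error at most $C\varsigma\sqrt{\log(1/p)/N}$ with probability at least $1-p$~\cite{LM}. Apply this to the real parts.
\end{proof}

Now fix a chart and a model to which Lemma~\ref{lem:chart} applies, and let $\eta\le c$. For a window $W$, let $j_W(x)$ be the average of $x$ over the lowest quarter of $W$ minus its average over the highest quarter. Let $W_i$ be the window containing $I_i$, and define
\[
\omega=\Big(\Lambda\prod_Wj_W^2\prod_{i=1}^dj_{W_i}^2\Big)(\Pi_\eta x).
\]
If $\theta\in\vartheta(V)$, then $j_W(\Pi_\eta x)$ is the jump of $x$ in $W$. Hence $0\le\omega\le C$, with $\omega=0$ for $\theta\notin\vartheta(V)$ and $\omega\ge c$ for $\theta\in\vartheta(2V_0)$.

Let $\theta=\vartheta(v)$. Along the column of a window above $s$, the image $\Pi_\eta x$ passes monotonically from its value below the edge to its value above, within distance $C\eta$ of $F(v,s)$. It is therefore an average of sharp steps. In other words, it is the expectation of a step located at an auxiliary random position
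\[
\tilde F(s)=F(v,s)+O(\eta).
\]
We write $\tilde\E$ for the expectation over such positions, drawn independently for each argument of the function to which it is applied.

For a function $K(t_0,\dots,t_d)$ on a cube of side at most one, set
\[
\|K\|_{\rm mix}^2=\sum_{A\subset\{0,\dots,d\}}\Big\|\Big(\prod_{j\in A}\partial_j\Big)K\Big\|_{\mathrm L^2}^2 .
\]
This is the norm of the $(d+1)$-fold tensor power of $\mathrm H^1$. The next lemma is where edges are used: nonlinear functions of edge positions are polynomials in the image.

\begin{lemma}\label{lem:poly}
Let $e\in\mathrm L^2(S)$ be supported in the base of one window. Let $(K_{\bs,s})_{\bs\in I,s\in S}$ be a measurable family of continuous functions on $\bar J^{d+1}$. There is a polynomial $q$, depending only on these data and the chart, of degree at most $C$, such that $\|q\|\le C\|e\|\sup\|K_{\bs,s}\|_{\rm mix}$ and
\[
q(\Pi_\eta x)=\omega\int_Se(s)\avg_{\bs\in I}\tilde\E K_{\bs,s}\big(\tilde F(s),\tilde F(\bs)\big)\dd s .
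\]
The right-hand side is read as zero when $\omega=0$.
\end{lemma}

\begin{proof}
Define a bounded operator $T\colon\mathrm H^1(J)\to\mathrm L^2(J)$ by
\[
T\psi=\psi'+\frac4{r_1}\big(\psi(0)\one_{(0,r_1/4)}-\psi(r_1)\one_{(3r_1/4,r_1)}\big).
\]
Suppose a step function equals $a^-$ below $f$ and $a^+$ above $f$, where $f\in(r_1/4,3r_1/4)$. Its integral against $T\psi$ is $(a^--a^+)\psi(f)$. Averaging over steps gives
\[
\int_JT\psi(t)\,\Pi_\eta x(s,t)\dd t=j_W(\Pi_\eta x)\,\tilde\E\psi(\tilde F(s)).
\]
Let $W$ be the window supporting $e$, put $s_0=s$, and define
\[
q_0(x)=\int_Se(s)\avg_{\bs\in I}\int_{J^{d+1}}\big(T^{\otimes(d+1)}K_{\bs,s}\big)(t_0,\dots,t_d)\prod_{j=0}^dx(s_j,t_j)\dd t_0\cdots\mathrm dt_d\dd s .
\]
This polynomial satisfies the required norm bound. For $\theta\in\vartheta(V)$ it satisfies the required identity with $j_W\prod_ij_{W_i}$ in place of $\omega$. This is immediate for product functions $K$ and follows in general by linearity and density. Now take $q=q_0\,\Lambda\,j_W\prod_ij_{W_i}\prod_{W'\ne W}j_{W'}^2$.
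\end{proof}

\subsection{Refining a local model}\label{sec:refine}

On the manifold, the edge position $t_0$ above $s$ is a function $G^*(t)$ of the $d$ positions $t$ above $\bs$. Given an approximation $G$, we want the weighted residual $w(t/h)(t_0-G(t))$. Truncating this expression to $t_0-G(0)=O(h)$ would give $\|K\|_{\rm mix}^2\sim h^{1-d}$, which is too large for the sharp rate. However, $K$ needs to be correct only near the manifold, and this freedom gains a factor $h$.

\begin{lemma}\label{lem:kernel}
Let $C_1\ge1$ and $0<r<1$. In this lemma constants depend only on $C_1,r,d$. Let $H\ge C$ and $0<h\le r/H$. Let $w\in\mathrm C_c^\infty((-1,1)^d)$, and let
\[
G(t)=g_0+g\cdot t+h^2R(t/h)\quad\text{for }|t|\le2h,\qquad|g|,\ \|w\|_{\mathrm C^{d+2}},\ \|R\|_{\mathrm C^{d+2}}\le C_1 .
\]
There is a continuous function $K(t_0,t)$, determined by $w,G,h,H$, which vanishes for $|t|>r$ and satisfies $\|K\|_{\rm mix}^2\le CHh^{2-d}$. It has the following property.

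Let $\delta\le cHh^2$. Suppose that $\|G^*\|_{\mathrm W^{2,\infty}(\{|t|\le r\})}\le C_1$ and that $|G^*-G|\le\delta$ for $|t|\le2h$. Then, whenever $|t|\le r$ and $|t_0-G^*(t)|\le\delta$,
\[
\big|K(t_0,t)-w(t/h)(t_0-G(t))\big|\le\frac{C\delta^2}{Hh^2}\one_{\{|t|\le2h\}} .
\]
\end{lemma}

\begin{proof}
Put $\kappa=|g|$.

\emph{Small slope: $\kappa\le Hh$.} For $|t|\le h$ and admissible $t_0$, both $|G(t)-g_0|$ and $|t_0-g_0|$ are at most $C_2Hh^2$. Let $[\,\cdot\,]$ denote truncation to $[-C_2Hh^2,C_2Hh^2]$, and set
\[
K=w(t/h)\big([t_0-g_0]-(G(t)-g_0)\big).
\]
The required identity then holds without error. Each derivative in $t$ costs a factor $C/h$, on a set of volume $Ch^d$. The terms containing $\partial_0$ contribute at most $CHh^2\cdot h^{-d}$ to $\|K\|_{\rm mix}^2$. The others contribute at most $CH^2h^4\cdot h^{-d}$, which is no larger because $Hh^2\le1$.

\emph{Large slope: $\kappa>Hh$.} After permuting and reflecting coordinates we may assume $g_1=\kappa$. Write $t=(t_1,t')$. For large $H$ we have $\kappa/2\le\partial_1G\le2\kappa$ on $\{|t|\le2h\}$. Transport the weight to the variable $t_0$ by setting
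\[
\tilde w(G(t),t')=w(t/h)\quad\text{for }|t|\le2h,
\]
and $\tilde w=0$ elsewhere. The map $z\mapsto((G(hz)-g_0)/(\kappa h),z')$ and its inverse have bounded derivatives up to order $d+2$. Hence, in the variables $((t_0-g_0)/(\kappa h),t'/h)$, the function $\tilde w$ has bounded support and bounded derivatives up to that order. Define
\[
\Psi_0(t_0,t')=\int_{-\infty}^{t_0}\tilde w(z,t')\dd z,\qquad
\Psi_1(t)=\int_{-\infty}^{t_1}w(z/h,t'/h)\,\partial_1G(z,t')\dd z .
\]
A change of variables gives $\Psi_1(t)=\Psi_0(G(t),t')$ for $|t|\le2h$. Let $\zeta$ be a smooth cut-off that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. For a small constant $c_2\le r/C_1$ put
\[
K(t_0,t)=\zeta\Big(\frac{t_1}{c_2\kappa}\Big)\big(\Psi_0(t_0,t')-\Psi_1(t)\big).
\]
We take $H\ge4/c_2$, so that the cut-off equals one for $|t_1|\le2h$.

We first bound the norm. Derivatives and integration in $t'$ contribute a factor of at most $Ch^{1-d}$. In the variables $(t_0,t_1)$ we have the following bounds.
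\begin{itemize}
\item $|\Psi_0|+|\Psi_1|\le C\kappa h$.
\item $|\partial_0\Psi_0|\le C$, with support of length $C\kappa h$ in $t_0$.
\item $|\partial_1\Psi_1|\le C\kappa$, with support of length $2h$ in $t_1$.
\item The cut-off has derivative at most $C/\kappa$ and support of length $C\kappa$ in $t_1$.
\end{itemize}
The squared norms of the resulting terms are thus bounded by multiples of $h$, $\kappa^2h$, $\kappa h^2$ and $\kappa^3h^2$. Therefore $\|K\|_{\rm mix}^2\le Ch^{2-d}$.

It remains to check the values of $K$. If $|t'|\ge h$ or $|t_1|\ge c_2\kappa$, both $K$ and $w(t/h)$ vanish. If $|t'|<h$ and $|t_1|\le2h$, then $|t_0-G(t)|\le2\delta$ and
\[
K=\int_{G(t)}^{t_0}\tilde w(z,t')\dd z=w(t/h)(t_0-G(t))+O\Big(\frac{\delta^2}{\kappa h}\Big),
\]
as required. Finally, let $|t'|<h$ and $2h<t_1<c_2\kappa$. Since $\delta\le c\kappa h$, we have $G^*(h,0)-G^*(0,0)\ge\kappa h/4$. So $\partial_1G^*\ge\kappa/4$ at some point of $\{|t|\le h\}$. As $\partial_1G^*$ is Lipschitz, it is positive on $\{|t|\le c_2\kappa\}$ for small $c_2$. It follows that
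\[
t_0\ge G^*(2h,t')-\delta\ge G(2h,t')-2\delta\ge G(h,t').
\]
Both $\Psi_0$ and $\Psi_1$ then equal $\int_\R\tilde w(z,t')\dd z$, and $K=0$. For $t_1<-2h$ the same argument shows that both vanish.
\end{proof}

Let $h$ range over the side lengths of the dyadic subcubes of the bases $S_W$. Let $\mathcal P_h$ be the space of functions on $S$ that are ordinary polynomials of degree less than $\beta$ on each subcube of side $h$. The $\mathrm L^2$ projection $\pi_h$ onto $\mathcal P_h$ is uniformly bounded on $\mathrm L^\infty$, and $\|\pi_hf-f\|_\infty\le Ch^\beta\|f\|_{\mathrm W^{\beta,\infty}}$.

Fix $v^*\in V_0$. A \emph{local model} at scale $h$ is a function $P(u,s)=\sum_{|\alpha|<\beta}c_\alpha(s)u^\alpha$ with $c_\alpha\in\mathcal P_h$. Its error is
\[
\Delta_h(P)=\sup_{|u|\le8h,\ s\in S}|P(u,s)-F(v^*+u,s)| .
\]
Algorithm~\ref{alg} refines such a model scale by scale. As in~\cite{HKT}, normal and tangential directions are treated in separate steps. The quantities $\mathsf r$ and $\Sigma$ are defined in~\eqref{eq:r} and~\eqref{eq:Sigma} below.

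\begin{algorithm}[ht]
\caption{Recovering One Shape from a Noisy Point Cloud}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} A chart, $v^*\in V_0$, scales $h_0\ge h_1$, and a fresh batch of samples for each scale.
\State \textbf{Output:} An estimate of the edge $F(v^*,\cdot)$.
\State Let $P$ be $\pi_{h_0}$ applied to the Taylor polynomial of $F^\circ(v^*+u,\cdot)$ of degree $\beta-1$ in $u$.
\For{$h=h_0,h_0/2,\dots,h_1$}
\State Set $\tau=\partial_uP(0,\cdot)$, and compute estimates $\hat{\mathsf r}$ of $\pi_h\mathsf r$ and $\hat\Sigma$ of $\Sigma$.
\State Set $P'=P+\sum_{|\alpha|<\beta}(\hat\Sigma^{-1}\hat{\mathsf r})_\alpha(u/h)^\alpha$. \Comment{Normal correction.}
\State Update $P=P'-\tau\cdot(\ell P'-v^*-u)$. \Comment{Tangential correction.}
\EndFor
\State Return $P(0,\cdot)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:step}
There are constants $C_*$ and $k$ such that, for every $M\ge1$, there are $h_M,C_M>0$ with the following property. Let $n\ge2$, $1/n\le h\le h_M$ and $\eta\le h^\beta$. Let $P$ be a local model with $\Delta_h(P)\le Mh^\beta$. Suppose that the batch is independent of $P$ and has size
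\[
N\ge C_M(1+\sigma^2)^kh^{-\nu}\log n .
\]
Then, with probability at least $1-n^{-d-3}$, one pass of the loop returns a local model $P^+$ with $\Delta_h(P^+)\le C_*h^\beta$.
\end{proposition}

The point is that $C_*$ does not depend on $M$.

\begin{proof}
Constants in this proof do not depend on $M$ unless marked. We choose $h_M$ small, and in particular so that $M^2h\le c$. Put $\delta=Mh^\beta$ and $D(u,s)=F(v^*+u,s)-P(u,s)$.

Let $\bar F$ be the Taylor polynomial of $F(v^*+u,s)$ of degree $\beta-1$ in $u$, and write $\bar F-P=\sum_{|\alpha|<\beta}D_\alpha(s)(u/h)^\alpha$. By equivalence of norms on polynomials,
\begin{equation}\label{eq:D}
|D_\alpha|\le C\delta,\qquad D(u,s)=\sum_{|\alpha|<\beta}D_\alpha(s)(u/h)^\alpha+O(h^\beta)\quad\text{for }|u|\le8h .
\end{equation}
The coefficients of $P$ thus differ from those of $\bar F$ by $O(Mh)$. In particular they are bounded, $\ell\tau=\Id+O(Mh)$, and $\|\partial_uP(u,\bs)-\Id\|\le1/3$ for $|u|\le8h$ and $\bs\in I$.

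\paragraph{The approximate and the true relation.}
Fix $\bs\in I$ and $s\in S$, and let $B=\partial_uP(0,\bs)$. The map $u\mapsto P(u,\bs)-P(0,\bs)$ has an inverse $U$ on $\{|t|\le4h\}$, with $|U|\le6h$. Put $G(t)=P(U(t),s)$. After rescaling by $h$, the map is $z\mapsto Bz+O(h)$ in $\mathrm C^{d+2}$, and so its inverse is $z\mapsto B^{-1}z+O(h)$ in $\mathrm C^{d+2}$. Hence
\[
G(t)=P(0,s)+\tau(s)\cdot B^{-1}t+h^2R(t/h),\qquad\|R\|_{\mathrm C^{d+2}}\le C .
\]

By Lemma~\ref{lem:chart}(b), the map $v\mapsto t=F(v,\bs)-P(0,\bs)$ is injective on $V$. Its image contains $\{|t|\le2r\}$ for a constant $r>0$. There we define $G^*(t)=F(v,s)$, which is bounded in $\mathrm W^{2,\infty}$.

Write $v=v^*+u$ and let $|t|\le4h$. Then $|u|\le6h$ and $P(U(t),\bs)-P(u,\bs)=D(u,\bs)$. Since $\partial_uP(u,\cdot)=\tau+O(h)$, we obtain $U(t)-u=B^{-1}D(u,\bs)+O(h\delta)$, and therefore
\begin{equation}\label{eq:res}
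G^*(t)-G(t)=D(u,s)-\tau(s)\cdot B^{-1}D(u,\bs)+O(h\delta).
\end{equation}
In particular $|G^*-G|\le C\delta$ for $|t|\le4h$. We also have $B^{-1}t=u+O(Mh^2)$ there.

\paragraph{Weighted residuals.}
Fix a smooth $\chi\ge0$ that is supported in $\{|z|\le1/2\}$ and equals one near zero. Set $\chi_\alpha(z)=\chi(z)z^\alpha$ and $w_\alpha(z)=\chi_\alpha(B^{-1}z)$. Apply Lemma~\ref{lem:kernel} to $w_\alpha$ and $G$, with $C\delta$ in place of $\delta$ and with $H=C'M^2$ for a large constant $C'$. Since $\beta\ge2$, the condition on $\delta$ holds and the error term is at most $h^\beta$. Let $K^\alpha_{\bs,s}(t_0,t)$ be the resulting function evaluated at $(t_0,t-P(0,\bs))$.

Replacing $F$ by $\tilde F$ moves each argument by $O(\eta)=O(h^\beta)$, so the conclusion of the lemma applies to the perturbed arguments. Combining it with~\eqref{eq:res} and $Mh\delta\le h^\beta$, we get for every $v=v^*+u\in V$
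\[
\tilde\E K^\alpha_{\bs,s}\big(\tilde F(s),\tilde F(\bs)\big)=\chi_\alpha(u/h)\big(D(u,s)-\tau(s)\cdot B^{-1}D(u,\bs)\big)+O(h^\beta)\one_{\{|u|\le8h\}} .
\]
For $|\alpha|,|\alpha'|<\beta$ define
\begin{align}
\mathsf r_\alpha(s)&=h^{-d}\,\E\Big[\omega\avg_{\bs\in I}\tilde\E K^\alpha_{\bs,s}\big(\tilde F(s),\tilde F(\bs)\big)\Big],\label{eq:r}\\
\Sigma_{\alpha\alpha'}&=h^{-d}\,\E\big[\omega\,\chi_{\alpha+\alpha'}(u/h)\big],\label{eq:Sigma}
\end{align}
where $u=\vartheta^{-1}(\theta)-v^*$. On $\{|u|\le8h\}$, the law of $u$ weighted by $\omega$ has a density between $c$ and $C$. Hence $c\,\Id\le\Sigma\le C\,\Id$, and~\eqref{eq:D} gives
\begin{equation}\label{eq:linear}
\mathsf r_\alpha(s)=\sum_{\alpha'}\Sigma_{\alpha\alpha'}D_{\alpha'}(s)-\tau(s)\cdot z_\alpha+O(h^\beta).
\end{equation}
Here $z_\alpha=h^{-d}\,\E[\omega\chi_\alpha(u/h)\avg_\bs B^{-1}D(u,\bs)]\in\R^d$ is $O(\delta)$ and does not depend on $s$.

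\paragraph{Estimation.}
Let $e$ range over the piecewise Legendre orthonormal basis of $\mathcal P_h$. These functions are bounded by $Ch^{-(m-1)/2}$ and have boundedly overlapping supports. By Lemma~\ref{lem:poly},
\[
\int_Se\,\mathsf r_\alpha=h^{-d}\,\E q(\Pi_\eta x)\quad\text{with}\quad\|q\|\le CMh^{1-d/2}.
\]
Let $k$ bound the degrees in Lemma~\ref{lem:poly}. We estimate all these coefficients by Lemma~\ref{lem:mom} with $p=n^{-C}$. This gives $\hat{\mathsf r}_\alpha\in\mathcal P_h$ with
\[
\|\hat{\mathsf r}_\alpha-\pi_h\mathsf r_\alpha\|_\infty\le CMh^{-(3d+m-3)/2}\sqrt{(1+\sigma^2)^k\log n/N}\le h^\beta
\]
for large $C_M$.

To estimate $\Sigma$, apply the same two lemmas to the function $w_{\alpha+\alpha'}((t-P(0,\bs))/h)$, taking for $e$ the normalised indicator of one base. This function has norm at most $Ch^{-d/2}$. The bias is $O(Mh)$. The stochastic error is at most $Ch^{-3d/2}h^{\nu/2}=Ch^{(2\beta+m-3)/2}\le Ch$. Thus $\hat\Sigma=\Sigma+O(Mh)$.

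There are $O(n^{m-1})$ estimates in total, so they all hold with probability at least $1-n^{-d-3}$.

\paragraph{The update.}
Apply $\pi_h$ to~\eqref{eq:linear} and use $\pi_h\tau=\tau$. Since $Mh\delta\le h^\beta$, we find
\[
(\hat\Sigma^{-1}\hat{\mathsf r})_\alpha=\pi_hD_\alpha-\tau\cdot z'_\alpha+O(h^\beta),
\]
with constant vectors $z'_\alpha=O(\delta)$. Put $z(u)=\sum_\alpha z'_\alpha(u/h)^\alpha$. As $\pi_hP=P$, for $|u|\le8h$ we have
\[
P'=\pi_h\bar F-\tau\cdot z(u)+O(h^\beta)=F(v^*+u,\cdot)-\tau\cdot z(u)+O(h^\beta).
\]
Applying $\ell$ gives $\ell P'-v^*-u=-z(u)+O(Mh\delta+h^\beta)$. The tangential correction therefore cancels the term $\tau\cdot z(u)$, and $P^+=F(v^*+u,\cdot)+O(h^\beta)$. By construction $P^+$ is again a local model.
\end{proof}

\subsection{Recovery of unknown manifolds}\label{sec:unknown}

It remains to find a starting point. Only a fixed accuracy is needed, so a compactness argument suffices.

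\begin{lemma}\label{lem:coarse}
For every $\gamma>0$ there are a finite set $\mathfrak N\subset\fF$ and constants $c_\gamma,C_\gamma,k_\gamma$ with the following property. Let $n\ge2$, $\eta\le c_\gamma$ and $N\ge C_\gamma(1+\sigma^2)^{k_\gamma}\log n$. From $N$ samples one can select $\mathfrak N'\subset\mathfrak N$ such that, with probability at least $1-1/(2n)$:
\begin{itemize}
\item[(i)] every $\varphi^\circ\in\mathfrak N'$ satisfies $d_H(\cS(\varphi^\circ),\cS(\varphi))\le\gamma$;
\item[(ii)] some $\varphi^\circ\in\mathfrak N'$ satisfies $\dist(\Omega^\circ_\theta,\Omega_\theta)\le\gamma$ for all $\theta\in\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
The images in (A3) are uniformly bounded in $\mathrm L^\infty\cap\mathrm{BV}$, so they lie in a compact set $\mathcal K\subset\mathrm L^2(Q)$. Give models the topology of $\mathrm C^1$ convergence of $\varphi$ and weak convergence of the law on $\Theta\times\mathcal K$. Conditions (A1)--(A3) are preserved under such limits, so the set of models is compact.

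The law $\mu$ of $x$ determines $\cS(\varphi)$. Indeed, the edges $\Gamma_\theta$ are exactly the jump sets of the images in the support of $\mu$. Each edge determines its shape, because $\varphi$ is negative on $\partial Q$ and changes sign across the edge. By the Stone--Weierstrass theorem, the integrals of polynomials determine $\mu$.

Pairs of models whose families are at Hausdorff distance at least $\gamma$ form a compact set, and each such pair is separated by a polynomial. Hence there are finitely many polynomials $q_j$ and $\epsilon>0$ such that
\[
\max_j\Big|\int q_j\dd(\mu-\mu^\circ)\Big|\le3\epsilon\quad\Longrightarrow\quad d_H(\cS(\varphi),\cS(\varphi^\circ))<\gamma .
\]
Choose a finite net of models that approximates every model to within $\epsilon$ in these integrals and to within $\gamma$ in the sense of (ii). We have $\|x-\Pi_\eta x\|\le C\sqrt\eta$. So Lemma~\ref{lem:mom} estimates all the $\int q_j\dd\mu$ to within $\epsilon$, with the stated probability. Retain the members of the net whose integrals lie within $2\epsilon$ of the estimates.
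\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:chart}(d), the initial model of Algorithm~\ref{alg} has error at most $C_0(h_0^\beta+\gamma)$ for small $h_0$, with a constant $C_0\ge1$. Put $M=\max(2C_0,2^\beta C_*)$. Fix a small dyadic scale $h_0\le h_M$ and set $\gamma=\min(\gamma_0,h_0^\beta)$. All of these are constants. Enlarge $k$ so that $k\ge k_\gamma$.

Let $h_1$ be the smallest dyadic scale satisfying
\[
h_1^\beta\ge\eta\qquad\text{and}\qquad h_1^\nu\ge C'(1+\sigma^2)^k\log n/n,
\]
where $C'$ is a large constant. Then $1/n\le h_1^\beta\le C(r_n+\eta)$. Suppose that no such $h_1\le h_0$ exists, or that $n$ is bounded, or that the hypotheses of Lemma~\ref{lem:coarse} fail for half of the samples. Then $r_n+\eta\ge c$, and any single set satisfies the conclusion. We exclude these cases.

Use half of the samples in Lemma~\ref{lem:coarse}. Split the other half into batches of size $\lfloor nh_1/(4h)\rfloor$, one for each scale $h=h_0,h_0/2,\dots,h_1$. For large $C'$ each batch is large enough for Proposition~\ref{prop:step}.

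For each $\varphi^\circ\in\mathfrak N'$, take the charts at the points $\theta^\circ$ of a $c\gamma_0$-net of $\Theta_0$. By Lemma~\ref{lem:coarse}(i), Lemma~\ref{lem:chart} applies to each of them. In each chart, run Algorithm~\ref{alg} for every $v^*$ in a grid of $V_0$ of mesh $h_1^\beta$. This makes at most $Cn^d$ runs, which share the same batches.

Initially $\Delta_{h_0}(P)\le Mh_0^\beta$. A successful pass at scale $h$ gives
\[
\Delta_{h/2}(P^+)\le\Delta_h(P^+)\le C_*h^\beta\le M(h/2)^\beta,
\]
and $\mathcal P_h\subset\mathcal P_{h/2}$, so Proposition~\ref{prop:step} applies again. The probability that some pass of some run fails is at most $Cn^{-3}\log n\le1/(2n)$. If none fails, every run ends with $\|P(0,\cdot)-F(v^*,\cdot)\|_\infty\le C_*h_1^\beta$.

Each run defines a set $\hat\Omega$ as follows. Outside the windows it agrees with $\Omega^\circ$. A point $(s,t)$ inside a window belongs to $\hat\Omega$ if $t<P(0,s)$, where we use the first window containing the point. By Lemma~\ref{lem:chart}(a),
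\[
\err(\hat\Omega,\Omega_{\vartheta(v^*)})\le C_*h_1^\beta .
\]
Let $\hat\cS$ be the collection of these sets. This bounds the first term of the loss.

For the second term, let $\theta\in\Theta_0$. By Lemma~\ref{lem:coarse}(ii), $\Omega_\theta$ is within $2\gamma_0$ of the reference shape of one of the charts. By Lemma~\ref{lem:chart}(d), $\theta=\vartheta(v)$ for some $v\in V_0$. Take a grid point $v^*$ within $h_1^\beta$ of $v$. The inequality
\begin{equation}\label{eq:tri}
\err(\hat\Omega,\Omega')\le\err(\hat\Omega,\Omega)+\dist(\Omega,\Omega')
\end{equation}
and~\eqref{eq:bilip} show that the corresponding set satisfies $\err(\hat\Omega,\Omega_\theta)\le Ch_1^\beta$.
\end{proof}

\begin{remark}
The estimator evaluates polynomially many statistics. Apart from the fixed list in Lemma~\ref{lem:coarse}, each is a form of degree $d+1$ in the pixel values, with explicit integrals as coefficients, multiplied by a bounded number of linear functionals. No search over manifolds is needed beyond the fixed net $\mathfrak N$. That net, and hence $C$ and $k$, come from compactness, and we do not claim that they are of practical size.
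\end{remark}

\section{A Synthetic Family of Balls and the Lower Bound}\label{sec:lower}

In this section constants may also depend on $\sigma$. The first lemma is a version of the moment comparison for Gaussian mixtures in~\cite{WuYang,BNR}.

\begin{lemma}\label{lem:chi}
Let $\mu,\mu'$ be laws on the unit ball of $\mathrm L^2(Q)$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of one observation~\eqref{eq:obs}. With $\lambda=2/\sigma^2$ and $\varsigma=\mu'-\mu$,
\[
\chi^2(\mathbb P'\,\|\,\mathbb P)\le C\iint e^{\lambda\langle x,x'\rangle}\dd\varsigma(x)\dd\varsigma(x').
\]
\end{lemma}

\begin{proof}
Write $y=\Pi_\eta x$ and $\bar y=\int y\dd\mu$. By Jensen's inequality, the density of $\mathbb P$ is at least $e^{-1/(2\sigma^2)}$ times that of $\mathcal N(\bar y,\sigma^2\Id)$. A Gaussian integral then gives
\[
\chi^2(\mathbb P'\,\|\,\mathbb P)\le C\iint e^{\langle y-\bar y,y'-\bar y\rangle/\sigma^2}\dd\varsigma\dd\varsigma=C\sum_{l\ge0}\frac{\|\int(y-\bar y)^{\otimes l}\dd\varsigma\|^2}{\sigma^{2l}\,l!}.
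\]
Put $a_j=\|\int x^{\otimes j}\dd\varsigma\|$. Since $\|\bar y\|\le1$ and $\Pi_\eta$ is a contraction, the $l$th numerator is at most
\[
\Big(\sum_j\binom lja_j\Big)^2\le2^l\sum_j\binom lja_j^2 .
\]
Summing over $l$ gives $e^\lambda\sum_j\lambda^ja_j^2/j!$. This is $e^\lambda$ times the double integral in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The models.} Fix $d$ disjoint balls of radius $4R$ in $Q$, with centres $p_1,\dots,p_d$. The shape $\Omega_\theta$ is the union of the balls with centres $p_j$ and radii $R+R\theta_j/4$, except that the first is perturbed. Its radius in the direction $\xi\in\mathbb S^{m-1}$ is
\[
R+\frac{R\theta_1}4+h^\beta\sum_{i=1}^N\epsilon_i\,g\Big(\frac{\theta-\theta^i}h\Big)\,\psi\Big(\frac{\xi-\xi_0}h\Big).
\]
Here $\theta^i=(2ih,0,\dots,0)$, $N=\lfloor(1-\rho)/(4h)\rfloor$ and $\epsilon_i=\pm1$. The function $\psi\ge0$ is a smooth bump with $\psi(0)=1$. We take $g(z)=g_1(z_1)\prod_{j\ge2}g_2(z_j)$, where $g_1\ge0$, $g_2$ is odd, both are smooth and supported in $(-1,1)$, and $g(z^*)=1$ for some $z^*$.

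The perturbation is bounded in $\mathrm W^{\beta,\infty}$. A smooth truncation of the radius minus $\|p-p_j\|$ therefore gives a defining function satisfying (A1). The edge points in the direction $-\xi_0$ from the centres give (A2). We take $\theta$ uniform and $x=\one_{\Omega_\theta}$. So (A1)--(A3) hold for $L\ge L_0$ and small $h$.

Model $0$ has all $\epsilon_i=1$. Model $i\ge1$ has $\epsilon_i=-1$ and all other signs positive. We write $\Omega^i_\theta$ for its shapes and $\mathbb P_i$ for the law of one observation.

\emph{The divergence.} We claim that
\begin{equation}\label{eq:chi}
\chi^2(\mathbb P_i\,\|\,\mathbb P_0)\le Ch^\nu .
\end{equation}
For indicators, $e^{\lambda\langle x,x'\rangle}=e^{\lambda|\Omega\cap\Omega'|}$ is a product over the $d$ balls. The factor of ball $j\ge2$ is $\Phi(\min(\theta_j,\theta'_j))$ for a smooth function $\Phi$. The factor of the first ball is a positive definite kernel, so it equals $\langle\mathbf e(B),\mathbf e(B')\rangle$ for a map $\mathbf e$ into a Hilbert space.

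Write $\theta=(\theta_1,\zeta)$, and let $B^\pm_\theta$ be the first ball with $\epsilon_i=\pm1$. Set
\[
Z(\zeta)=\int_{|\theta_1-2ih|<h}\big(\mathbf e(B^-_\theta)-\mathbf e(B^+_\theta)\big)\dd\theta_1 .
\]
This function is supported in $\{|\zeta|\le h\}$. It is odd in each coordinate of $\zeta$, because reversing that coordinate exchanges $B^+_\theta$ and $B^-_\theta$. We may therefore subtract the constant $\Phi(0)$ from each of the other factors. Lemma~\ref{lem:chi} gives
\begin{align*}
\chi^2(\mathbb P_i\,\|\,\mathbb P_0)&\le C\iint\langle Z(\zeta),Z(\zeta')\rangle\prod_{j=2}^d\big(\Phi(\min(\zeta_j,\zeta_j'))-\Phi(0)\big)\dd\zeta\dd\zeta'\\
&\le Ch^{3(d-1)}\sup_\zeta\|Z(\zeta)\|^2 .
\end{align*}

Fix $\zeta$. The sets $B^\pm_\theta$ are nested, in an order that does not depend on $\theta_1$. Call the smaller one $B$ and the larger one $B\cup A$, with $A$ disjoint from $B$. Then $|A|\le Ch^{\beta+m-1}$. Use primes for a second value $\theta_1'$, and put $a=|A\cap B'|$, $a'=|B\cap A'|$ and $a''=|A\cap A'|$. The integrand of $\|Z(\zeta)\|^2$ with respect to $(\theta_1,\theta_1')$ equals
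\[
e^{\lambda|B\cap B'|}\big(e^{\lambda(a+a'+a'')}-e^{\lambda a}-e^{\lambda a'}+1\big)\le C(aa'+a'').
\]
Moreover $a''=0$ unless $|\theta_1-\theta_1'|\le Ch^\beta$. Hence
\[
\|Z(\zeta)\|^2\le C\big(h^2h^{2(\beta+m-1)}+h^{1+\beta}h^{\beta+m-1}\big)\le Ch^{2\beta+m},
\]
which proves~\eqref{eq:chi}.

\emph{Separation.} Suppose that a collection has loss less than $\epsilon h^\beta$ for two different models $i,i'\ge1$. Put $\theta=\theta^i+hz^*\in\Theta_0$. Some set in the collection then has edge error less than $\epsilon h^\beta$ with respect to both $\Omega^i_\theta$ and some $\Omega^{i'}_{\theta'}$. Every point of $\Omega^i_\theta\,\triangle\,\Omega^{i'}_{\theta'}$ is therefore within $\epsilon h^\beta$ of one of the two edges.

Looking in the direction $-\xi_0$ gives $|\theta-\theta'|\le C\epsilon h^\beta$. For small $\epsilon$, the radii of the first balls in the direction $\xi_0$ then differ by at least $h^\beta$. The radii are uniformly Lipschitz in $\xi$, so the midpoint is at distance at least $ch^\beta$ from both edges. This is a contradiction for small $\epsilon$.

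\emph{Conclusion.} An estimator with loss less than $\epsilon h^\beta$ thus identifies $i$. By Fano's inequality~\cite{Tsy} and~\eqref{eq:chi}, any rule for identifying $i\in\{1,\dots,N\}$ has average error probability at least
\[
1-\frac{Cnh^\nu+\log2}{\log N}.
\]
Take $h=c_1(\log n/n)^{1/\nu}$. For small $c_1$ and large $n$, this probability is at least $1/2$.
\end{proof}

\section{Learned Operator Correction}\label{sec:corr}

As in the photoacoustic example of~\cite{HKT}, we now optimise over single-object images with a known range of grey levels:
\[
\cM=\{a\one_{\Omega_\theta}:a\in[\tfrac12,1],\ \theta\in\Theta\}.
\]
Let $\cM_0$ be the subset with $\theta\in\Theta_0$. The \emph{recovered point cloud} $\hat\cM$ consists of the images $a\one_{\hat\Omega}$ with $\hat\Omega\in\hat\cS$ and $a$ in a grid of $[\frac12,1]$ of mesh $1/n$. It has at most $Cn^{d+1}$ points, so a global minimiser over it can be found by comparing values.

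Let $A$ be a linear operator from $\mathrm L^2(Q)$ to a Hilbert space with $\|A\|\le1$. We call $A$ \emph{stable on $\cM$} if, for some $c_A>0$,
\begin{equation}\label{eq:stab}
\|A(a\one_{\Omega_\theta}-a'\one_{\Omega_{\theta'}})\|^2\ge c_A\big(|a-a'|^2+|\theta-\theta'|\big)
\end{equation}
for all pairs of points of $\cM$. This allows $A$ to have a large kernel. In particular, parts of the edge may be invisible.

\begin{theorem}\label{thm:opt}
Assume (A1)--(A3) and put $\varepsilon_n=r_n+\eta$. On the event of Theorem~\ref{thm:upper}, statements (i) and (ii) hold simultaneously for all energies, operators and data.
\begin{itemize}
\item[(i)] Let $\cE$ be $1$-Lipschitz on $\mathrm L^2(Q)$ and let $\hat x$ minimise $\cE$ over $\hat\cM$. Then
\[
\dist(\hat x,\cM)\le C\sqrt{\varepsilon_n},\qquad\cE(\hat x)\le\inf_{\cM_0}\cE+C\sqrt{\varepsilon_n}.
\]
\item[(ii)] Let $A$ satisfy~\eqref{eq:stab}, let $x^\dagger=a^\dagger\one_{\Omega_{\theta^\dagger}}\in\cM_0$, and let $\|y-Ax^\dagger\|\le\delta$. Let $\hat A$ be any map with $\|\hat A(x)-Ax\|\le\epsilon$ for $x\in\hat\cM$. Then every minimiser $\hat x=\hat a\one_{\hat\Omega}$ of $\|\hat A(x)-y\|$ over $\hat\cM$ satisfies
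\[
\err(\hat\Omega,\Omega_{\theta^\dagger})+\|\hat x-x^\dagger\|^2\le C(1+c_A^{-1})(\varepsilon_n+\delta^2+\epsilon^2).
\]
\end{itemize}
Conversely, let $L\ge L_0$, fix $\sigma>0$, and let $n$ be large. There is an operator $A$ with the following property. For every estimator $\hat\Omega$ based on the samples, on $A$ and on exact data $Ax^\dagger$, there are a model satisfying~\eqref{eq:stab} and $x^\dagger\in\cM_0$ for which
\[
\err(\hat\Omega,\Omega_{\theta^\dagger})\ge c\,n^{-\beta/\nu}
\]
with probability at least $1/4$. Here $c$ and $c_A$ do not depend on $n$ or $\eta$.
\end{theorem}

\begin{proof}
Every point of $\hat\cM$ is within $C\sqrt{\varepsilon_n}$ of $\cM$, and every point of $\cM_0$ is within $C\sqrt{\varepsilon_n}$ of $\hat\cM$. This proves (i).

For (ii), choose $\theta$ with $\err(\hat\Omega,\Omega_\theta)\le C\varepsilon_n$. Comparing $\hat x$ with a point of $\hat\cM$ close to $x^\dagger$ gives
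\[
\|A(\hat a\one_{\Omega_\theta}-x^\dagger)\|\le C\sqrt{\varepsilon_n}+2\delta+2\epsilon .
\]
By~\eqref{eq:stab},
\[
|\hat a-a^\dagger|^2+|\theta-\theta^\dagger|\le Cc_A^{-1}(\varepsilon_n+\delta^2+\epsilon^2).
\]
Now~\eqref{eq:tri} and~\eqref{eq:bilip} bound the edge error. Finally, $\|\hat x-x^\dagger\|^2\le2|\hat a-a^\dagger|^2+C\err(\hat\Omega,\Omega_{\theta^\dagger})$.

For the converse, use models $0$ and $1$ of Section~\ref{sec:lower} with $h=c_1n^{-1/\nu}$. Let $A$ be the restriction to the complement of the half-ball $\{p\in B(p_1,2R):(p-p_1)\cdot\xi_0>0\}$. Half of the first sphere and all of the others remain visible, so~\eqref{eq:stab} holds in both models.

Take $\theta^\dagger=\theta^1+hz^*$ and $a^\dagger=1$. The two true images give the same data, but their radii in the direction $\xi_0$ differ by $2h^\beta$. As in Section~\ref{sec:lower}, no set has edge error less than $ch^\beta$ with respect to both. By~\eqref{eq:chi}, for small $c_1$ the laws of the $n$ samples are at total variation distance at most $1/2$. The two failure probabilities therefore sum to at least $1/2$.
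\end{proof}

In (ii) the surrogate is evaluated only on $\hat\cM$. If it is trained on $\hat\cM$, then $\epsilon$ is simply its largest training error.

\begin{remark}
The training images need not be observed directly. Suppose that we measure $A_0\Pi_\eta x_i$ in white noise of known level $\sigma_0$, where the known operator $A_0$ has smallest singular value at least $\eta^a$ on $X_\eta$. The least-squares inverse gives $\Pi_\eta x_i$ plus Gaussian noise with a known covariance bounded by $\sigma_0^2\eta^{-2a}\,\Id$. After adding independent Gaussian noise we are in the setting~\eqref{eq:obs} with $\sigma=\sigma_0\eta^{-a}$. By Theorem~\ref{thm:upper}, a number of such measurements polynomial in $1/\eta$ gives edge error $O(\eta)$, without any ground-truth image.
\end{remark}

\section{Summary and Conclusions}\label{sec:concl}

Under (A1)--(A3), a manifold of piecewise constant images can be recovered from samples in fixed Gaussian noise at a polynomial rate, down to the pixel size. We determined the minimax rate, including its logarithmic factor, in the regime where the pixels are not the limiting factor. The recovered point cloud supports global minimisation over single-object images. For operators that are stable on the manifold, it also supports learned operator correction, with a dependence of the edge error on $n$ that is optimal up to a logarithm.

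Several limitations remain. We recover the shapes but not the law of the grey levels, and we do not locate the boundary of the parameter domain. Crossing edges and images that vary smoothly between their edges are not covered. The estimator needs the noise level and the constants of the class. Finally, our procedure first rebuilds the point cloud; we make no claim about the iteration of~\cite{HKT} when it is run directly on the noisy samples.

\end{document}
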